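\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{examp}{Example}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title{On Multi-Server Coded Caching with Coded Placement: Lifting Linear Single-Server Schemes, and Exact Results in the Low Memory Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $L$ servers that deliver $N$ files to $K>L$ users, each with a cache of $M$ files, through a random linear network over a large binary extension field. We prove that every binary linear single-server scheme of rate $R$, whatever its placement, lifts to an $L$-server scheme with delivery time $(R+L-1)/L$. Hence, among linear schemes, the optimal delivery time is the optimal single-server rate divided by $L$, up to an additive $1-1/L$. We then obtain exact results, with converses valid for all schemes. If $2\le N\le K$ and every file is requested, the optimal delivery time equals $\min(K,N+L-1)(1-M)/L$ if and only if $M\le 1/K$. For $0<M\le1/K$, this remains the optimum over all requests if and only if $K\ge N+L-1$. For $K=N$, $L\le N-2$ and distinct requests, we determine the optimum up to $M=1/(N-1)$. The exact delivery times also hold, at high SNR, for almost every constant real Gaussian Multiple-Input Single-Output Broadcast Channel (MISO-BC). The main tool is a form of interference alignment in which signals are differentiated with respect to the channel coefficients.
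\end{abstract}

\section{Introduction}
Coded caching \cite{MN} uses content stored ahead of time to make one broadcast useful to many users with different requests. With a single server, the best memory-rate tradeoff under uncoded placement is known \cite{YMA}. Small caches can often be used better by storing combinations of different files \cite{CFL,TC,GV}, and such coded placements are optimal in several regimes \cite{CFL,GV,KRJ}.

Much less is known about coded placement when there are $L$ servers or transmit antennas. Zero-forcing with uncoded placement serves $L+KM/N$ users at a time \cite{SMK,NMA}, which is optimal among one-shot linear schemes with uncoded placement \cite{LBE}. Interference alignment can do better \cite{HND,XTL}. In particular, Hachem, Niesen and Diggavi \cite{HND} divide the rate of the scheme of \cite{MN} by $L$, at an additive cost below one. Their method needs the broadcast to consist of independent messages, each of which a user either decodes or ignores. A general linear scheme has no such form, because its users need linear functions of the broadcast that have no common basis.

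Shariatpanahi and Khalaj \cite{SK} brought the coded placement of \cite{CFL} to multiple servers. For $K=N$, $M=1/N$ and distinct requests, they showed that the optimal delivery time is $(N-1)/L$ when $L$ divides $N-1$, and in two further examples. This is exactly the single-server optimum divided by $L$. It is natural to ask whether this is special to one placement, or whether $L$ servers can speed up every single-server scheme by a factor close to $L$.

We answer this question for all linear schemes, and use the answer to find optimal delivery times. Our results, for random linear networks over large fields and $L<K$, are as follows.
\begin{itemize}
\item Every binary linear single-server scheme of rate $R$ yields delivery time $(R+L-1)/L$. The linear multi-server problem thus reduces to the linear single-server problem within an additive $1-1/L$, for all $N$, $K$ and $M$ (Theorem~\ref{thm:lift}).
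\item If $2\le N\le K$ and every file is requested, the optimal delivery time is $\min(K,N+L-1)(1-M)/L$ precisely for $M\le1/K$. We also determine when such requests are the worst case. With the parameters of \cite{SK} and $L\ge2$, they are not (Theorem~\ref{thm:low}).
\item For $K=N$ and distinct requests, the lifting has no additive cost if the caches hold disjoint sums of at least $L+1$ terms from different files. For $L\le N-2$, this gives the optimum up to $M=1/(N-1)$ (Theorems~\ref{thm:lossless} and~\ref{thm:second}).
\end{itemize}

Representing data by polynomials in the channel coefficients is a standard device of interference alignment \cite{CJ,MGMK}; see \cite{KJ} for finite fields. The new step is to differentiate these polynomials. It can be seen as an infinitesimal version of the pairing of channel states in ergodic alignment \cite{NGJV}, but it works on a static network. Other problems of linear computation over wireless channels are studied in \cite{NW,TJ}. The value $(N+L-1)/L$ at $M=0$ is known from the compound MISO-BC \cite{WSK,GJW,MA}, and our converse starts from the argument used there.

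Section~\ref{sec:model} describes the model and Section~\ref{sec:lift} proves the lifting theorem. Section~\ref{sec:low} treats the low memory regime, including the Gaussian channel, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
There are $L$ servers, $K>L$ users and $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. We use the \emph{Linear Network} of \cite{SMK}. In each network use, the servers send $\bx\in\FF_q^L$, where $q=2^\nu$, and user $k$ receives
\begin{equation}
y_k=\bh_k^T\bx=\sum_{l=1}^L h_{kl}x_l .
\end{equation}
The matrix $\mathbf H=(h_{kl})$ has independent uniform entries. It is fixed over time and known to all nodes during delivery.

In the \emph{Cache Content Placement} phase, user $k$ stores a function $Z_k$ of the library, of at most $MF$ bits. In the \emph{Content Delivery} phase, user $k$ requests $W_{d_k}$ and the servers send a block $X$ of $n$ network uses. User $k$ must recover its file from $Z_k$ and its received block $Y_k$. The \emph{Delivery Time} is $n\nu/F$.

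We call $T$ achievable if, for every $\epsilon>0$ and all large $\nu$, some scheme of delivery time at most $T+\epsilon$ is error-free for all $\mathbf H$ outside a set of probability $\epsilon$. We use three optimal values.
\begin{itemize}
\item $T^*(M)$ is the least achievable $T$ when all request vectors must be served.
\item $T^*_c(M)$, for $N\le K$, is the least achievable $T$ for the \emph{covering} requests, in which every file is requested. For $K=N$ these are the distinct requests considered in \cite{SK}.
\item $T_\lin(M)$ is defined like $T^*(M)$, but for \emph{linear} schemes, whose placement and encoding maps are linear over $\FF_2$. This includes all schemes that are linear over an extension of $\FF_2$.
\end{itemize}
All three functions are convex by memory sharing. For a single server with a shared link \cite{MN}, the delivery time is called the rate, and we write $R^*(M)$ and $R_\lin(M)$. Our placements do not depend on $\mathbf H$, but our converses allow such dependence. Entropies are measured in units of $F$ bits, and $[K]=\{1,\dots,K\}$.

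The next inequality underlies our converses. In applying it, we fix an $\mathbf H$ for which the scheme is error-free and any $L$ of the vectors $\bh_k$ are independent. Such an $\mathbf H$ exists for large $\nu$.

\begin{lem}\label{lem:conv}
Consider a scheme of delivery time $T$. If all users in a set $\mathcal S$ with $|\mathcal S|\le L$ request $W_1$, then
\begin{align}
LT&\ge\sum_{k\in\mathcal S}H(W_1|Z_k)+H(X|W_1,Z_{\mathcal S})\label{eq:B1}\\
&\ge|\mathcal S|(1-M)+H(X,Z_{\mathcal S}|W_1).\label{eq:B2}
\end{align}
\end{lem}
\begin{proof}
For $k\in\mathcal S$, decodability gives $T\ge H(Y_k|Z_k)=H(W_1|Z_k)+H(Y_k|W_1,Z_k)$. Add these bounds to $T\ge H(Y_k)$ for $L-|\mathcal S|$ further users. The $L$ received blocks determine $X$, which proves \eqref{eq:B1}. Then \eqref{eq:B2} follows from $H(W_1|Z_k)\ge1-M+H(Z_k|W_1)$.
\end{proof}

\section{From One Server to $L$ Servers}\label{sec:lift}

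\subsection{Signalling with Polynomials}
To design schemes, we regard the $h_{kl}$ as indeterminates. Let $\KK$ be the field of rational functions in them over $\FF_2$, and let $\partial_{kl}$ be the formal partial derivative with respect to $h_{kl}$. The field $\KK$ is infinite, and any $L$ of the vectors $\bh_k\in\KK^L$ are independent. We keep track of signs in the proofs, so that they are also valid over other base fields.

In a \emph{formal scheme}, each file is a vector of $f$ symbols of $\KK$. Each cache holds at most $Mf$ linear combinations of file symbols, with coefficients in the base field. In each \emph{slot}, the servers send some $\bx\in\KK^L$ and user $k$ receives $\bh_k^T\bx\in\KK$. The encoders are finite compositions of additions, multiplications by fixed elements of $\KK$, and the maps $\partial_{kl}$.

\begin{lem}\label{lem:real}
If a formal scheme serves a given set of request vectors in at most $s$ slots each, then delivery time $s/f$ is achievable for these requests by linear schemes with the same $M$.
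\end{lem}
\begin{proof}
Let $\mathcal P_D$ be the space of polynomials of total degree at most $D$. Its dimension is $n_D=\binom{D+KL}{KL}$. Take $F=fn_D$, and read each file as $f$ elements of $\mathcal P_D$. The placement acts coefficient by coefficient, so each cache has at most $MF$ bits.

By the Leibniz rule, each transmitted symbol is a finite combination, with fixed coefficients in $\KK$, of file symbols and their iterated derivatives. Hence there are a polynomial $\Gamma\ne0$ and an integer $c\ge0$, both independent of $D$, such that $\Gamma x_l\in\mathcal P_{D+c}$ for every transmitted symbol $x_l$.

In the actual network, server $l$ sends the value of $\Gamma x_l$ at $\mathbf H$. User $k$ then receives the value at $\mathbf H$ of $\Gamma\,\bh_k^T\bx\in\mathcal P_{D'}$, where $D'=D+c+1$. By the Schwartz--Zippel lemma, a given nonzero element of $\mathcal P_{D'}$ vanishes at $\mathbf H$ with probability at most $D'2^{-\nu}$. So evaluation is injective on $\mathcal P_{D'}$, except with probability at most $D'2^{n_{D'}-\nu}$. When it is injective, each user recovers its formal received symbols and decodes.

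Choose the largest $D$ with $n_{D'}+D'\le\nu$. As $\nu\to\infty$, the failure probability is at most $D'2^{-D'}\to0$. Also $\nu/n_D\to1$, because $n_D$ is a polynomial in $D$ of degree $KL\ge2$. The delivery time $s\nu/(fn_D)$ therefore tends to $s/f$.
\end{proof}

\subsection{Problem Parameters: Arbitrary $N$ and $M$, $L<K$}
An example shows what differentiation achieves.

\begin{examp}
Let $L=2$. The first server holds $u_1,\dots,u_a$ and the second holds $v_1,\dots,v_a$. Each of arbitrarily many users wants its own combination $\sum_s(\alpha_{k,s}u_s+\beta_{k,s}v_s)$. Broadcasting all the symbols takes $2a$ slots.

Instead, let the servers transmit simultaneously for $a$ slots, so that user $k$ receives $y_{k,s}=h_{k1}u_s+h_{k2}v_s$. Put $\delta_s=\sum_k(\alpha_{k,s}\partial_{k1}+\beta_{k,s}\partial_{k2})$. In one more slot, the servers send $\sum_s\delta_su_s$ and $\sum_s\delta_sv_s$, and user $k$ receives $y_k'$. The Leibniz rule gives
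\[
\sum_s\delta_sy_{k,s}-y_k'=\sum_s(\alpha_{k,s}u_s+\beta_{k,s}v_s).
\]
Thus $a+1$ slots serve all users, whatever their coefficients are.
\end{examp}

In general, the additional slots can carry new data as well.

\begin{lem}\label{lem:diff}
Let the servers hold vectors $\bx_1,\dots,\bx_a,\bx'_1,\dots,\bx'_b\in\KK^L$. For each $k\in[K]$ and $i\in[b]$, let
\[
\phi_{k,i}=\sum_{s=1}^a\sum_{l=1}^L c_{k,i,s,l}\,x_{s,l}
\]
be any linear form with fixed coefficients in $\KK$. Then in $a+b$ slots every user $k$ can obtain
\[
\bh_k^T\bx_s\quad(s\in[a])\qquad\text{and}\qquad \bh_k^T\bx_i'+\phi_{k,i}\quad(i\in[b]).
\]
Server $l$ needs only the $l$-th entries of the vectors.
\end{lem}
\begin{proof}
The derivation $\delta_{i,s}=\sum_{k,l}c_{k,i,s,l}\,\partial_{kl}$ satisfies $\delta_{i,s}h_{kl}=c_{k,i,s,l}$. In a \emph{first stage} of $a$ slots, send the $\bx_s$. In a \emph{second stage} of $b$ slots, send $\mathbf z_i=\bx_i'-\sum_s\delta_{i,s}\bx_s$, where derivations act entrywise. By the Leibniz rule, user $k$ can compute
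\[
\bh_k^T\mathbf z_i+\sum_s\delta_{i,s}\big(\bh_k^T\bx_s\big)
=\bh_k^T\bx_i'+\sum_s(\delta_{i,s}\bh_k)^T\bx_s
=\bh_k^T\bx_i'+\phi_{k,i}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lift}
Every linear single-server scheme with memory $M$ and rate $R$ yields linear $L$-server schemes with memory $M$ that achieve $T=(R+L-1)/L$. Each server needs only a fraction $1/L$ of each file. Moreover, $R^*(M)/L\le T^*(M)\le T_\lin(M)$ and
\begin{equation}\label{eq:sandwich}
\frac{R_\lin(M)}{L}\le T_\lin(M)\le\frac{R_\lin(M)+L-1}{L}.
\end{equation}
If $K>N(L-1)$, the upper bound in \eqref{eq:sandwich} exceeds $T_\lin(M)$ by at most $M$.
\end{thm}
\begin{proof}
Let the given scheme have files of $f$ bits. Fix the requests, and let its broadcast $C$ have $m\le Rf$ bits. Since the scheme is linear and error-free, there are binary matrices $A_k$ and $B_k$, with $f$ rows each, such that
\begin{equation}\label{eq:dec}
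W_{d_k}=A_kC+B_kZ_k.
\end{equation}
This identity remains true when bits are replaced by symbols of $\KK$.

Let each file consist of $L$ stripes of $f$ symbols, and apply the given placement to each stripe. Server $l$ stores the $l$-th stripes and computes their broadcast $C^{(l)}\in\KK^m$. Apply Lemma~\ref{lem:diff} with $a=m$, $\bx_s=(C^{(1)}_s,\dots,C^{(L)}_s)^T$, $b=(L-1)f$ and $\bx_i'=0$. For the forms of user $k$, take the entries of $A_kC^{(1)},\dots,A_kC^{(L-1)}$.

The second stage gives user $k$ these $L-1$ vectors. The first stage gives it $\sum_lh_{kl}C^{(l)}$, hence $\sum_lh_{kl}A_kC^{(l)}$, and hence also $A_kC^{(L)}$. By \eqref{eq:dec}, it decodes all stripes. We have used $m+(L-1)f$ slots for files of $Lf$ symbols, so Lemma~\ref{lem:real} gives the claimed delivery time.

Conversely, sending the whole block $X$ of an $L$-server scheme over a shared link gives a single-server scheme of rate $LT$, which is linear if the original is. This proves the lower bounds $R^*/L$ and $R_\lin/L$.

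Finally, let $K>N(L-1)$. In every request vector some file is requested by $L$ users, so \eqref{eq:B2} gives $LT\ge L(1-M)+H(X)-1$. In a linear scheme, $X$ is determined by $H(X)F$ of its bits. Sending only these bits shows that $R_\lin(M)\le LT-(L-1)+LM$.
\end{proof}

Both bounds in \eqref{eq:sandwich} can be attained. At $M=0$, the lower one is attained by zero-forcing when $K\le N$, and the upper one is attained when $K\ge N+L-1$ (see Theorem~\ref{thm:low}).

If every $A_k$ has rank at most $\rho f$, the same proof gives $T=(R+(L-1)\rho)/L$. For the uncoded scheme of \cite{MN} we have $\rho=1-M/N$, and we recover the delivery time obtained from that scheme in \cite{HND}. Theorem~\ref{thm:lift} applies equally to the schemes of \cite{YMA,CFL,TC,GV}. Since the construction uses only \eqref{eq:dec}, it also applies to every binary vector linear index code.

\section{The Low Memory Regime}\label{sec:low}
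We now use the vectors $\bx_i'$ of Lemma~\ref{lem:diff} to close the gap for small caches. The first subsection covers $M\le1/K$, the second goes beyond this point for $K=N$, and the third treats the Gaussian channel.

\subsection{Problem Parameters: $N\le K$, $M\le1/K$, $L<K$}
The scheme of \cite{SK} repeatedly delivers a private message to each of $K-1$ users, and the sum of these messages to the last user. We first solve this task for every $L$.

\begin{lem}\label{lem:row}
Let $v_1,\dots,v_K\in\KK^L$ satisfy $\sum_kv_k=0$. There are vectors $\bx_1,\dots,\bx_{K-1}\in\KK^L$, depending $\KK$-linearly on the $v_k$, such that each $v_k$ is a fixed $\KK$-linear function of $(\bh_k^T\bx_s)_{s\in[K-1]}$.
\end{lem}
\begin{proof}
Let $I_s\subseteq[K-1]$ be the cyclic interval of length $L$ that starts at $s$. Each $k<K$ lies in exactly $L$ of these intervals. Since any $L$ channel vectors form a basis of $\KK^L$, we can write
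\[
v_k=\sum_{s:\,k\in I_s}\mu_{k,s}\bh_s\quad(k<K),\qquad
\bh_K=\sum_{k\in I_s}\alpha_{k,s}\bh_k\quad(s<K),
\]
with all $\alpha_{k,s}\ne0$. Choose $\bx_s$ such that $\alpha_{k,s}\bh_k^T\bx_s=\mu_{k,s}$ for all $k\in I_s$. Each user $k<K$ then learns the coefficients of $v_k$. User $K$ computes
\[
\sum_s(\bh_K^T\bx_s)\,\bh_s=\sum_s\sum_{k\in I_s}\mu_{k,s}\bh_s=\sum_{k<K}v_k=-v_K.\qedhere
\]
\end{proof}

\begin{examp}
Let $N=2$, $K=4$, $L=2$ and $M=1/4$. Split the files $A$ and $B$ into four parts of two symbols each, and let $Z_k=A^k+B^k$. Suppose the requests are $(A,A,A,B)$. Working in characteristic two, put $\sigma_A=\sum_kA^k$, $\sigma_B=\sum_kB^k$ and
\[
U_A=(A^1+\sigma_A,\,A^2+\sigma_A,\,A^3+\sigma_A,\,A^4),\qquad
U_B=(B^1,\,B^2,\,B^3,\,B^4+\sigma_B).
\]
The four parts of $U_A$ sum to zero, and so do those of $U_B$ and of $V=U_A+U_B$. We use the following delivery table.
\begin{center}
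\begin{tabular}{|c|c|c|c|c|c|}
\hline
Stage & User 1 & User 2 & User 3 & User 4 & Slots\\ \hline
First & $V^1$ & $V^2$ & $V^3$ & $V^4$ & $3$\\ \hline
Second & $U_A$ & $U_A$ & $U_A$ & $U_A+V=U_B$ & $6$\\ \hline
\end{tabular}
\end{center}
The first row is delivered by Lemma~\ref{lem:row}. Its transmitted vectors determine all of $V$, so Lemma~\ref{lem:diff} lets us add $V$ at user 4 while multicasting $U_A$. From $Z_k+V^k$, each user finds the sum $\sigma_A$ or $\sigma_B$ that it needs, and decodes. The delivery time is $9/8$.
\end{examp}

The next theorem shows that $9/8$ is optimal, and covers all parameters. Put
\[
G=K-N+1,\qquad \ell=\min(L,G),\qquad J=N+\ell-1=\min(K,N+L-1).
\]

\begin{thm}\label{thm:low}
Let $2\le N\le K$ and $L<K$.
\begin{enumerate}
\item[(a)] For $0\le M\le1/K$,
\[
T_c^*(M)=\frac{\min(K,N+L-1)}{L}\,(1-M).
\]
\item[(b)] This formula fails for every $M>1/K$, because
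\[
LT_c^*(M)\ge J(1-M)+\frac{\ell}{G}\Big(M-\frac1K\Big).
\]
\item[(c)] If $K\ge N+L-1$, then $T^*(M)=T_c^*(M)$ for $0\le M\le1/K$. If $K<N+L-1$, then for all $M$,
\[
LT^*(M)\ge J(1-M)+\frac{K}{K+1}M.
\]
\end{enumerate}
\end{thm}

\begin{proof}
By memory sharing, it suffices to prove achievability at $M=0$ and $M=1/K$.

\emph{Delivery without caches.} Zero-forcing achieves $K/L$. If $N'$ different files are requested, lifting the scheme that broadcasts these files achieves $(N'+L-1)/L$. This gives $J/L$ at $M=0$.

\emph{Placement for $M=1/K$.} As in \cite{CFL,SK}, split $W_n$ into parts $W_n^1,\dots,W_n^K\in\KK^L$, and let $Z_k=\sum_nW_n^k$. Thus $f=KL$. Fix a covering request vector. Since $\KK$ is infinite, we can choose nonzero $c_1,\dots,c_K\in\KK$ with
\begin{equation}\label{eq:c}
\sum_{k:\,d_k=n}c_k=1\qquad\text{for every }n\in[N].
\end{equation}

\emph{First delivery scheme.} For each $i\in[K]$, put $v_k=c_kW_{d_k}^i$ for $k\ne i$, and $v_i=c_iW_{d_i}^i-Z_i$. These vectors sum to zero by \eqref{eq:c}. Lemma~\ref{lem:row} delivers them in $K-1$ slots, after which every user knows the $i$-th part of its file. The total is $K(K-1)$ slots, so $T=\frac KL(1-\frac1K)$.

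\emph{Second delivery scheme.} Let $\mathcal V$ be the space of tuples $(v^1,\dots,v^K)\in(\KK^L)^K$ with $\sum_kc_kv^k=0$. It has dimension $L(K-1)$, and we fix coordinates on it. Define
\[
\sigma_n=\sum_kc_kW_n^k,\qquad U_n^k=W_n^k-\mathbf 1\{d_k=n\}\,\sigma_n,\qquad V=\sum_nU_n,
\]
where $U_n=(U_n^1,\dots,U_n^K)$. By \eqref{eq:c}, every $U_n$ lies in $\mathcal V$, and hence so does $V$. Also $V^k=Z_k-\sigma_{d_k}$. User $k$ can therefore decode once it has $V^k$ and $U_{d_k}$.

Choose nonzero $\lambda_1,\dots,\lambda_N\in\KK$ with $\lambda_1=1$ and $\sum_n\lambda_n=0$. Put $E_n=U_n-\lambda_nU_1\in\mathcal V$, so that $E_1=0$ and $\sum_nE_n=V$. We apply Lemma~\ref{lem:diff} as follows.

The first stage begins with the $K-1$ vectors given by Lemma~\ref{lem:row} for $v_k=c_kV^k$. These deliver $V^k$ to user $k$. It continues with the coordinates of $E_2,\dots,E_{N-1}$, packed $L$ to a slot, in $(N-2)(K-1)$ slots. The entries of the transmitted vectors determine every $V^k$ linearly over $\KK$, and so they determine every $E_n$, including $E_N$.

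The second stage has one slot for each coordinate $i$ of $\mathcal V$. We take
\[
\bx_i'=(U_{1,i},0,\dots,0)^T,\qquad \phi_{k,i}=h_{k1}E_{d_k,i}/\lambda_{d_k}.
\]
User $k$ obtains $\bh_k^T\bx'_i+\phi_{k,i}=h_{k1}U_{d_k,i}/\lambda_{d_k}$ for every $i$, and thus $U_{d_k}$. The total is $(N+L-1)(K-1)$ slots, so $T=\frac{N+L-1}{L}(1-\frac1K)$. The better of the two schemes achieves the value in (a).

\emph{Other requests.} If some file is not requested, delivery without caches takes at most $(N+L-2)/L$. When $K\ge N+L-1$, this is at most $\frac{N+L-1}{L}(1-\frac1K)$. This proves achievability in (c).

\emph{Converse.} Take any scheme of delivery time $T$ that serves the covering requests, and put $\Delta=LT-J(1-M)$. Fix a user $k$. Consider a request vector in which $k$ requests $W_N$, a set $\mathcal G$ of $G$ other users request $W_1$, and the remaining $N-2$ users request $W_2,\dots,W_{N-1}$.

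The block $X$ and the $N-1$ caches outside $\mathcal G$ determine $W_2,\dots,W_N$. Hence
\[
\xi:=H(X|W_1)-(N-1)(1-M)\ge0.
\]
For every $\mathcal S\subseteq\mathcal G$ of size $\ell$, inequality \eqref{eq:B2} reads
\begin{equation}\label{eq:xi}
\Delta\ge\xi+H(Z_{\mathcal S}|X,W_1).
\end{equation}
Thus $\Delta\ge0$. This completes (a) and, since $T^*\ge T_c^*$, the first part of (c).

Han's inequality applied to \eqref{eq:xi} gives $H(Z_{\mathcal G}|X,W_1)\le\frac G\ell(\Delta-\xi)$. Let $Z_{-k}$ denote all caches except $Z_k$. Together with $X$, they determine $W_{<N}=(W_1,\dots,W_{N-1})$. Therefore
\begin{align*}
N-1&=H(X,Z_{[K]}|W_1)\\
&\le H(X|W_1)+H(Z_{\mathcal G}|X,W_1)+(N-2)M+H(Z_k|Z_{-k},W_{<N})\\
&\le N-1-M+\tfrac G\ell\Delta+H(Z_k|Z_{-k},W_{<N}),
\end{align*}
where the last step uses $G\ge\ell$ and $\xi\ge0$. The resulting bound involves only the placement, and it holds for every $k$. By the chain rule,
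\begin{equation}\label{eq:key}
H(Z_{[K]}|W_{<N})\ge\sum_kH(Z_k|Z_{-k},W_{<N})\ge K\Big(M-\frac G\ell\Delta\Big).
\end{equation}
The left side is at most $H(W_N)=1$, which proves (b).

Finally, let $K<N+L-1$, so that $\ell=G<L$ and $J=K$. Suppose the scheme serves all requests. Let a set $\mathcal S$ of $G+1\le L$ users request $W_1$, and let the other $N-2$ users request $W_2,\dots,W_{N-1}$. For this request vector,
\[
H(X,Z_{\mathcal S}|W_1)+(N-2)M\ge H(X,Z_{[K]}|W_1)\ge N-2+H(Z_{[K]}|W_{<N}).
\]
Together with \eqref{eq:B2}, this gives $\Delta\ge H(Z_{[K]}|W_{<N})$. By \eqref{eq:key} we get $\Delta\ge K(M-\Delta)$, which completes (c).
\end{proof}

Part (c) shows that the restriction to distinct requests in \cite{SK} matters. For $K=N\ge3$, $L=N-1$ and $M=1/N$, distinct requests can be served in time $1$, whereas every scheme that serves all requests needs at least $1+1/(N^2-1)$.

For comparison, consider uncoded placement with any delivery scheme. Take the requests and a set $\mathcal S$ as in \eqref{eq:xi}, and let $k_n$ be the user requesting $W_n$ for $n\ge2$. Successive decoding gives
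\[
H(X|W_1,Z_{\mathcal S})\ge\sum_{n=2}^NH(W_n|W_1,\dots,W_{n-1},Z_{\mathcal S},Z_{k_2},\dots,Z_{k_n}).
\]
Insert this in \eqref{eq:B1} and average over all relabellings of the files. On average, an uncoded cache holds at most a fraction $M/N$ of a given file. Hence
\begin{equation}\label{eq:uncoded}
LT\ge J-\frac MN\sum_{i=\ell}^{J}i=J(1-M)+\frac{N-1}{2}M.
\end{equation}
So on $[0,1/K]$, uncoded placement loses at least $(N-1)M/(2L)$ for covering requests.

\subsection{Problem Parameters: $K=N$, $M>1/N$, $L<N-1$}
In this subsection the requests are distinct.

\begin{examp}
Let $K=N=4$, $L=2$ and $M=1/3$. The single-server scheme of G\'omez-Vilardeb\'o \cite{GV} caches sums of three bits from different files, and has rate $11/4$. Theorem~\ref{thm:lift} gives $T=15/8$. However, any three channel vectors in $\KK^2$ are dependent. So there are zero-forcing signals whose three received values, suitably scaled, sum to zero, and which are therefore compatible with a cached sum. Using such signals as the $\bx_i'$ of Lemma~\ref{lem:diff} makes every slot carry two new symbols. As shown below, this gives $T=11/8$, which is optimal.
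\end{examp}

\begin{thm}\label{thm:lossless}
Let $K=N$, and consider a linear single-server scheme of rate $R$ for distinct requests. Suppose that every cached bit is a sum of at least $L+1$ bits from different files, and that no file bit occurs in more than one cached sum over all users. Then $T=R/L$ is achievable for distinct requests, with the same memory.
\end{thm}
\begin{proof}
Label the files so that $d_k=k$, and use the notation of \eqref{eq:dec}, with symbols in $\KK$. Write $C(W)\in\KK^m$ for the broadcast produced by the library $W$. By taking $L$ copies of the scheme, we may assume that $L$ divides $m$.

Let $\mathcal U$ be the space of all $u=(u_1,\dots,u_K)\in(\KK^f)^K$ such that, for each $l\in[L]$, all caches vanish on the library $(h_{kl}u_k)_{k\in[K]}$. We claim that each projection $u\mapsto u_k$ maps $\mathcal U$ onto $\KK^f$.

Fix a position in file $k$. If it occurs in no cached sum, its unit vector lies in $\mathcal U$. Otherwise, let $\mathcal A\ni k$ be the set of files in its sum. Since $|\mathcal A|\ge L+1$, there is a relation $\sum_{j\in\mathcal A}\theta_j\bh_j=0$ with $\theta_k=1$. Put the $\theta_j$ in the positions of this sum, and zeros elsewhere. The resulting vector lies in $\mathcal U$ because the sums are disjoint. Its $k$-th component is the required unit vector, which proves the claim.

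For $u^{(1)},\dots,u^{(f)}\in\mathcal U$, let $P_k$ be the $f\times f$ matrix with columns $u_k^{(1)},\dots,u_k^{(f)}$. By the claim, each $\det P_k$ is a nonzero polynomial function on $\mathcal U^f$. Since $\KK$ is infinite, we can fix a choice for which all $P_k$ are invertible.

For $\Xi\in\KK^{f\times L}$, consider the library $W(\Xi)=(P_k\Xi\bh_k)_{k\in[K]}$. It is a linear combination of the libraries $(h_{kl}u_k^{(i)})_{k\in[K]}$, so all caches vanish on it. By \eqref{eq:dec},
\begin{equation}\label{eq:sub}
A_kC(W(\Xi))=P_k\Xi\bh_k\qquad(k\in[K]).
\end{equation}
In particular, the linear map $\Xi\mapsto C(W(\Xi))$ is injective. Let $\mathcal E$ be a complement of its image in $\KK^m$, so that $\dim\mathcal E=m-Lf$.

Write the actual broadcast as $C=C(W(\Xi))+E$ with $E\in\mathcal E$. Apply Lemma~\ref{lem:diff}, with the coordinates of $E$ filling the $m/L-f$ slots of the first stage. In the $f$ slots of the second stage, let $\bx_i'$ be the $i$-th row of $\Xi$, and let $\phi_{k,i}$ be the $i$-th entry of $P_k^{-1}A_kE$. By \eqref{eq:sub}, user $k$ obtains
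\[
\Xi\bh_k+P_k^{-1}A_kE=P_k^{-1}A_kC,
\]
and it decodes by \eqref{eq:dec}. The total is $m/L$ slots.
\end{proof}

\begin{thm}\label{thm:second}
Let $K=N$. For every integer $g$ with $L+1\le g\le N$,
\begin{equation}\label{eq:gv}
T_c^*(1/g)\le\frac1L\Big(N-\frac{N+1}{g+1}\Big).
\end{equation}
If $L\le N-2$, then for $0\le M\le1/(N-1)$,
\begin{equation}\label{eq:two}
T_c^*(M)=\frac1L\max\Big\{N(1-M),\;N-\frac1N-(N-1)M\Big\}.
\end{equation}
\end{thm}
\begin{proof}
We recall the single-server scheme of \cite{GV} for $K=N$. File $n$ has one bit $W_n^{\mathcal A,j}$ for each user $j$ and each $g$-subset $\mathcal A\subseteq[N]$ containing $n$, so $f=g\binom Ng$. User $j$ caches $\sum_{n\in\mathcal A}W_n^{\mathcal A,j}$ for every $\mathcal A$, so $M=1/g$. By symmetry, assume $d_j=j$.

For each pair $(\mathcal A,j)$ with $j\in\mathcal A$, send all terms of the cached sum except $W_j^{\mathcal A,j}$, which user $j$ then deduces. Compared with sending every bit, this saves $g\binom Ng$ bits.

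The remaining bits fall into one group for each $(g+1)$-subset $\mathcal B\subseteq[N]$, namely $w_{n,j}=W_n^{\mathcal B\setminus\{j\},j}$ for distinct $n,j\in\mathcal B$. For each $n\in\mathcal B$, let $s_n$ be one of the $g$ bits $w_{n,j}$, and send the differences between $s_n$ and the other $g-1$. Also send $\sum_{n\in\mathcal B}s_n$. From its cached sum, user $j$ finds $\sum_{n\ne j}s_n$, then $s_j$, and then all its bits in the group. We have sent $g^2$ bits in place of $g(g+1)$.

The total saving is $g\binom Ng+g\binom N{g+1}=f\,\frac{N+1}{g+1}$ bits, so the rate is $N-\frac{N+1}{g+1}$. For $g\ge L+1$, Theorem~\ref{thm:lossless} gives \eqref{eq:gv}. Memory sharing between $M=0$ and the points $g=N$ and $g=N-1$ achieves \eqref{eq:two}. The converse is Theorem~\ref{thm:low}(a) and (b), with $\ell=G=1$.
\end{proof}

For $L=1$, formula \eqref{eq:two} is the known single-server tradeoff \cite{GV,KRJ}. Thus $L$ servers are exactly $L$ times faster than one on this whole interval. By \eqref{eq:uncoded}, an uncoded placement with $M=1/g$ reduces the delivery time from $N/L$ by at most $(N+1)/(2gL)$. The reduction in \eqref{eq:gv} is larger by the factor $2g/(g+1)$.

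\subsection{The Gaussian MISO-BC}
Now let $\mathbf H$ be a constant real matrix, let each output have additive unit-variance Gaussian noise, and let the input power be at most $P$. The delivery time is the limit of $n\cdot\frac12\log_2P/F$ along a sequence of schemes with $P\to\infty$ and vanishing error probability.

\begin{thm}\label{thm:gauss}
Theorems~\ref{thm:low} and~\ref{thm:second} hold in this model for almost every $\mathbf H\in\mathbb R^{K\times L}$.
\end{thm}
\begin{proof}
We use real interference alignment \cite{MGMK}. By \cite{KM}, almost every $\mathbf H$ has the following property. For all $D'$ and $\epsilon>0$ there is a $\kappa>0$ such that every nonzero integer polynomial of degree at most $D'$, with coefficients bounded by $Q$, has absolute value at least $\kappa Q^{1-n_{D'}-\epsilon}$ at $\mathbf H$.

The formal schemes behind Theorems~\ref{thm:low} and~\ref{thm:second} exist over every base field $\FF_p$. Fix a prime $p$, and then $D$ and $D'$ as in Lemma~\ref{lem:real}. Run $e$ copies of the scheme in parallel, and put $Q=(Lp)^e$. In each slot, server $l$ forms an integer polynomial whose coefficients have $e$ digits in base $Lp$. These digits, in $\{0,\dots,p-1\}$, are the corresponding coefficients of $\Gamma x_l$ in the $e$ copies. The server sends the value of this polynomial at $\mathbf H$, multiplied by $Q^{n_{D'}-1+2\epsilon}$. This needs $\sqrt P=O(Q^{n_{D'}+2\epsilon})$.

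Each coefficient of a received polynomial is a sum of at most $L$ such integers, so no carries occur. Distinct received polynomials give noiseless outputs at distance at least $\kappa Q^\epsilon$. As $e\to\infty$, each user therefore recovers its polynomial with probability tending to one, and reduces the digits modulo $p$. The limiting delivery time is at most
\[
\frac sf\cdot\frac{(n_{D'}+2\epsilon)\log(Lp)}{n_D\log p},
\]
which tends to $s/f$ when first $D\to\infty$ and then $p\to\infty$.

For the converse, replace $Y_k$ by the entrywise integer part $\bar Y_k$ of the noiseless output, and replace $X$ by $(\bar Y_1,\dots,\bar Y_K)$. These are functions of the library. By the power constraint, $\bar Y_k$ has entropy at most $n(\frac12\log_2P+O(1))$ bits. Any $L$ of the $\bar Y_k$ determine the others up to $O(n)$ bits. The true output differs from $\bar Y_k$ by a bounded signal plus noise, so it gives at most $O(n)$ further bits of information about the library. By Fano's inequality, $(\bar Y_k,Z_k)$ thus determines $W_{d_k}$ up to $O(n)+o(F)$ bits. These are the only channel properties used in Lemma~\ref{lem:conv} and in the converse of Theorem~\ref{thm:low}. Since $n=o(F)$, those bounds hold in the limit.
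\end{proof}

\section{Conclusions}\label{sec:concl}
Differentiating with respect to the channel coefficients lets a random linear network give every user its own linear function of earlier transmissions. As a result, every binary linear single-server caching scheme can be run $L$ times faster on $L$ servers, at an additive cost of at most $1-1/L$. The same tool gives the optimal delivery time for $2\le N\le K$ and $M\le1/K$: for covering requests in all cases, and for all requests when $K\ge N+L-1$. It gives a further optimal segment for $K=N$, $L\le N-2$ and distinct requests.

Like other asymptotic alignment schemes, ours need very large files and exact channel knowledge. We have not shown that nonlinear single-server schemes can be lifted, and we have not determined the optimum over all requests when $K<N+L-1$.

\end{document}
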